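# Near-Optimal Proxies for Private Data: Replacing the Linkage Inequality at Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism that releases data $Y$ while protecting a latent variable $X$ is designed from the channel $\mathbf P_{X|Y}$, whose output alphabet may be enormous. The linkage inequality allows $X$ to be replaced by any $Z$ with $X-Z-Y$, but an accurate $Z$ of this kind can require exponentially many symbols in $k=|\mathcal Y|$. For finite alphabets, we show that: i) every $X$ has a proxy $Z$ with $O(k^2\delta^{-2}\log^5(k/\delta))$ symbols such that no mechanism leaks more about $X$ than about $Z$, under every $f$-information, for every distribution of the data and any number of memoryless channel uses, while the leakage per use is overestimated by at most $2\delta$ in total variation and $\delta\log_2k+H_b(\delta)$ in mutual information; ii) this size is optimal up to logarithmic factors when $\delta$ is small and $k\ge5\log_2(1/\delta)$, even for total variation alone; iii) if relative accuracy is required instead, for all distributions of the data, then polynomial size is possible exactly when $f$ is comparable to $|t-1|$, the generator of total variation.

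## I. Introduction

A person who shares a meter reading or a test result is usually worried about something else, such as a household routine or a medical history. In the statistical model of privacy [2], [3], the shared quantity is a random variable $Y$, the sensitive one is a latent variable $X$, and a mechanism $p_{U|Y}$ produces the released data $U$. Rassouli and Gündüz [1] proposed to measure the leakage by
$$
T(X;U)=\frac12\sum_up_U(u)\|\mathbf p_{X|u}-\mathbf p_X\|_1=\frac12\sum_{x,u}|p_{X,U}(x,u)-p_X(x)p_U(u)|. \tag{1}
$$
They reduced the resulting utility-privacy trade-off to a linear program, and proved that $T$ obeys the post-processing and linkage inequalities of [4].

Such designs take the channel $\mathbf P_{X|Y}$ as an input, although $X$ is often far richer than $Y$. Two passages of [1] address this difficulty. Remark 8 there notes that two numbers suffice when $Y$ is binary, and asks how much a mechanism needs to know in general. A footnote in Section IV-A suggests protecting a simpler variable $Z$ with $X-Z-Y$. The linkage inequality then transfers the guarantee from $Z$ to $X$ with no error term, whatever the distribution of the data and however many records are processed together. This paper asks how small a variable with such a guarantee can be, if it must not overestimate the leakage by much.

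Finding a small $Z$ with $X-Z-Y$ is known as *channel upgrading*. It has been studied for the construction of polar and wiretap codes [5]–[7]. For fixed $k=|\mathcal Y|$, the worst-case excess mutual information with $N$ symbols is of order $N^{-2/(k-1)}$. The lower bound is due to Kartowsky and Tal [6], and the upper bound to Ordentlich and Tal [7]. Accuracy $\delta$ therefore costs on the order of $\delta^{-(k-1)/2}$ symbols.

Two-sided approximation is much cheaper. By Talagrand's embedding theorem [8], which refines [9], a matrix with $O(k\delta^{-2}\log k)$ rows reproduces $T(X;U)$ within a factor $1\pm\delta$. Related results for other losses appear in [10], and lower bounds in [9], [11], [12]. These approximations do not provide the guarantee of the linkage inequality, since a factor $1-\delta$ on one record becomes $(1-\delta)^n$ on $n$ records.

We show that the exact guarantee can be kept at polynomial cost for every measure based on comparing posterior and prior, provided that the Markov chain itself is given up. About $k^2/\delta^2$ symbols are sufficient (Theorem 1). When $k\ge5\log_2(1/\delta)$ and $\delta$ is small, about as many are necessary (Theorem 2). With the Markov chain, $2^{\Omega(k)}$ symbols can be necessary even at constant accuracy (Theorem 3). Finally, asking for relative accuracy singles out the measures comparable to $T$ (Theorem 4), which gives a new reason for the choice made in [1].

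The main tool is a sparsification theorem that preserves, up to a factor close to one, the Bayes error of every binary test between mixtures of channel inputs. Its proof adapts the reserve-and-halve scheme of Oko, Sakaue and Tanigawa for directed hypergraphs [13], together with the use of Maurey's method in chaining from [14]. The order between channels that we use is due to Blackwell [15], [16].

**Notations.** We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. A vector $\mathbf c$ has positive and negative parts $\mathbf c_+,\mathbf c_-\ge0$, and $\mathbf e_i$ is the $i$-th unit vector. Information is measured in bits, and $H_b$ is the binary entropy function. The letters $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change from line to line.

## II. System model and preliminaries

All alphabets are finite, and $|\mathcal Y|\le k$ with $k\ge2$. The private data is described by the column-stochastic matrix $\mathbf W=\mathbf P_{X|Y}$, with rows $\mathbf w_x$. A candidate replacement is described by $\mathbf V=\mathbf P_{Z|Y}$, with rows $\mathbf v_z$.

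For $n$ records, the pair $(Y^n,U)$ has an arbitrary joint pmf. The sequences $X^n$ and $Z^n$ are obtained from $Y^n$ through the memoryless channels $\mathbf W^{\otimes n}$ and $\mathbf V^{\otimes n}$, so that $X^n-Y^n-U$ and $Z^n-Y^n-U$. A measure $J$ satisfies the *linkage inequality* if $J(X;U)\le J(Z;U)$ whenever $X-Z-U$.

**Definition 1.** A measure $J(X;U)$ is *posterior-based* if, for each fixed $p_U$, it is a nondecreasing function of the numbers $D(\mathbf p_{X|u}\|\mathbf p_X)$, $u\in\mathcal U$, where $D$ is a divergence satisfying the data processing inequality.

Examples are maximal leakage and all $f$-informations
$$
I_f(X;U)=\sum_{u,x}p_U(u)p_X(x)\,f\!\left(\frac{p_{X|U}(x|u)}{p_X(x)}\right),\qquad f\text{ convex},\ f(1)=0,
$$
which include $T$ and mutual information.

**Definition 2.** The channel $\mathbf V$ *dominates* $\mathbf W$, written $\mathbf V\succeq\mathbf W$, if $\|\mathbf V\mathbf c\|_1\ge\|\mathbf W\mathbf c\|_1$ for every $\mathbf c\in\mathbb R^{\mathcal Y}$.

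This is Blackwell's comparison for problems with two decisions. The next lemma collects its standard consequences.

**Lemma 1.** If $\mathbf V\succeq\mathbf W$, then $J(X^n;U)\le J(Z^n;U)$ for every $n$, every pmf of $(Y^n,U)$ and every posterior-based $J$. When $U$ is binary, the same holds for every $J$ satisfying the linkage inequality.

*Proof.* For any matrix $\mathbf A$, the norm $\|(\mathbf A\otimes\mathbf W)\mathbf c\|_1$ is a sum of terms $\|\mathbf W\mathbf c'\|_1$, one for each row of $\mathbf A$, where $\mathbf c'$ does not depend on $\mathbf W$. Replacing one factor at a time gives $\mathbf V^{\otimes n}\succeq\mathbf W^{\otimes n}$.

Blackwell's theorem for dichotomies [15], [16] states that if four pmfs satisfy $\|Q_1-\gamma Q_0\|_1\ge\|P_1-\gamma P_0\|_1$ for all $\gamma\ge0$, then one channel maps $Q_0$ to $P_0$ and $Q_1$ to $P_1$. Take $\mathbf c=\mathbf p_{Y^n|u}-\gamma\mathbf p_{Y^n}$. Data processing then gives $D(\mathbf p_{X^n|u}\|\mathbf p_{X^n})\le D(\mathbf p_{Z^n|u}\|\mathbf p_{Z^n})$ for every $u$, which proves the first claim.

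For binary $U$, apply the theorem to the two posteriors. It produces $\tilde X$ with $\tilde X-Z^n-U$ such that $(\tilde X,U)$ has the law of $(X^n,U)$. ∎

The choice $Z=Y$ always dominates, so a notion of accuracy is needed.

**Definition 3.** A *$\delta$-exposure* of $\mathbf W$ is a channel $\mathbf W^\sharp$ into the disjoint union of $\mathcal X$ and $\mathcal Y$ with the following form. On input $y$, it outputs each $x\in\mathcal X$ with probability at most $W(x|y)$. It outputs $y$ with the remaining probability, which is at most $\delta$. A channel $\mathbf V$ is a *$\delta$-proxy* for $\mathbf W$ if
$$
\mathbf W^\sharp\succeq\mathbf V\succeq\mathbf W
$$
for some $\delta$-exposure $\mathbf W^\sharp$.

For a nonnegative matrix $\mathbf W$, not necessarily stochastic, define
$$
B_{\mathbf W}(\mathbf a,\mathbf b)\triangleq\sum_x\min\{\mathbf w_x\cdot\mathbf a,\ \mathbf w_x\cdot\mathbf b\},\qquad \mathbf a,\mathbf b\ge0.
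$$
For a channel, this is the Bayes error of a test between two weighted mixtures of inputs, and
$$
\|\mathbf W\mathbf c\|_1=\|\mathbf c\|_1-2B_{\mathbf W}(\mathbf c_+,\mathbf c_-). \tag{2}
$$
We will also use, for nonnegative numbers,
$$
\min\Big\{\sum_i\alpha_i,\sum_j\beta_j\Big\}\le\sum_i\min\Big\{\alpha_i,\sum_j\beta_j\Big\}\le\sum_{i,j}\min\{\alpha_i,\beta_j\}. \tag{3}
$$

## III. The optimal size of a proxy

**Theorem 1.** Let $\delta\in(0,\frac12]$. Every channel $\mathbf W$ with at most $k$ inputs has a $\delta$-proxy with
$$
|\mathcal Z|\le C\,\frac{k^2}{\delta^2}\ln^5\frac k\delta .
$$
A randomized algorithm finds one with probability at least $0.99$, in a number of arithmetic operations polynomial in $|\mathcal X|$, $k$ and $\ln(1/\delta)$. For every $n$ and every pmf of $(Y^n,U)$, any $\delta$-proxy satisfies
$$
J(X^n;U)\le J(Z^n;U)\quad\text{for all posterior-based }J, \tag{4}
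$$
$$
T(Z^n;U)\le T(X^n;U)+2n\delta\,T(Y^n;U), \tag{5}
$$
$$
I(Z^n;U)\le I(X^n;U)+n\big(\delta\log_2k+H_b(\delta)\big). \tag{6}
$$

By (2), exact domination requires control of Bayes errors that may be arbitrarily small. The following proposition, proved in Appendix A, provides it.

**Proposition 1.** Let $\mathbf W$ be a nonnegative matrix with at most $k$ columns. Suppose that any two positive entries in the same row have ratio at most $R$, where $R\ge2$. Put $\Lambda=k^2(2\lceil\log_2R\rceil+1)$ and let $\eta\in(0,\frac12]$. There is a matrix $\mathbf W'$, consisting of positive multiples of at most $C\Lambda\eta^{-2}\ln^4(\Lambda/\eta)$ rows of $\mathbf W$, such that
$$
(1-\eta)B_{\mathbf W}(\mathbf a,\mathbf b)\le B_{\mathbf W'}(\mathbf a,\mathbf b)\le(1+\eta)B_{\mathbf W}(\mathbf a,\mathbf b),\qquad\forall\,\mathbf a,\mathbf b\ge0.
$$
It is found with probability at least $0.99$, in a number of operations polynomial in $\Lambda$ and the number of rows.

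*Proof of Theorem 1.* Put $\tau=\delta/(2k)$. Form $\mathbf W_0$ by setting to zero every entry of $\mathbf W$ that is less than $\tau$ times the largest entry in its row. Each column loses mass at most $\tau\sum_x\max_yW(x|y)\le\tau k=\delta/2$.

Apply Proposition 1 to $\mathbf W_0$ with $R=1/\tau$ and $\eta=\delta/4$, and divide the resulting matrix by $1+\eta$. This gives a matrix $\mathbf V_0$ with
$$
\theta B_{\mathbf W_0}\le B_{\mathbf V_0}\le B_{\mathbf W_0}\le B_{\mathbf W},\qquad\theta=\frac{1-\eta}{1+\eta}\ge1-\frac\delta2. \tag{7}
$$
Taking $\mathbf a=\mathbf b=\mathbf e_y$ shows that each column of $\mathbf V_0$ sums to at most one. Complete $\mathbf V_0$ to a channel $\mathbf V$ by appending, for each $y$, a row proportional to $\mathbf e_y$. Since $\Lambda=O(k^2\ln(k/\delta))$, the size of $\mathbf V$ is as stated.

Complete $\theta\mathbf W_0$ to a channel $\mathbf W^\sharp$ in the same way. The columns of $\theta\mathbf W_0$ sum to at least $(1-\delta/2)^2\ge1-\delta$, so $\mathbf W^\sharp$ is a $\delta$-exposure.

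The appended rows contribute nothing to $B(\mathbf c_+,\mathbf c_-)$, because $\mathbf c_+$ and $\mathbf c_-$ have disjoint supports. Hence (2) and (7) give $\mathbf W^\sharp\succeq\mathbf V\succeq\mathbf W$.

Inequality (4) is Lemma 1. By the same lemma, it is enough to prove (5) and (6) with $Z^n$ replaced by the output $S^n$ of $(\mathbf W^\sharp)^{\otimes n}$. Given $Y^n$, couple each $S_i$ with $X_i$ so that $S_i=X_i$ unless $S_i\in\mathcal Y$. The exception has probability at most $\delta$.

After padding with zeros, corresponding columns of the two product channels are therefore within $2n\delta$ in $L^1$. Applying this to the vectors $\mathbf p_{Y^n|u}-\mathbf p_{Y^n}$ gives (5). Finally,
$$
I(S^n;U)\le I(X^n;U)+\sum_iH(S_i|X_i),
$$
and $H(S_i|X_i)\le H_b(\delta)+\delta\log_2k$, which gives (6). ∎

**Remark 1.** Fix any utility that depends on $p_{Y,U}$, and let $\mathsf R_X(\epsilon)$ be its optimal value under $T(X;U)\le\epsilon$. Every mechanism that is feasible for $Z$ is feasible for $X$, and
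$$
\mathsf R_X(\epsilon-2\delta)\le\mathsf R_Z(\epsilon)\le\mathsf R_X(\epsilon),\qquad\epsilon\ge2\delta.
$$
One may also read $U$ as a message, $Y^n$ as a codeword and $X^n$ as an eavesdropper's observation. Then (4) says that every code that is secure against $\mathbf V$ is at least as secure against $\mathbf W$, at every blocklength.

**Remark 2.** If the rows of $\mathbf W$ already have ratios at most $R$, the trimming step can be omitted. With the size given by Proposition 1, plus $k$, the proxy then satisfies
$$
I_f(X;U)\le I_f(Z;U)\le(1-\delta)I_f(X;U)+\delta I_f(Y;U)
$$
for all $f$ simultaneously. For worst-case measures such as maximal leakage, a proxy is safe, but we claim no accuracy.

The next theorem, proved in Appendix B, is a converse under much weaker requirements. It involves one measure, one prior, one record and binary releases.

**Theorem 2.** There is $\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ and $k\ge5\log_2(1/\delta)$, there is a pair $(X,Y)$ with $|\mathcal Y|\le k$ such that every $Z$ satisfying
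$$
T(X;U)\le T(Z;U)\le T(X;U)+\delta\quad\text{for all }p_{U|Y}\text{ with binary }U \tag{8}
$$
has
$$
|\mathcal Z|\ge\frac{c\,k^2}{\delta^2\ln^{13}(1/\delta)}.
$$

A $\delta$-proxy satisfies (8) with $2\delta$ in place of $\delta$. Thus, for $\delta\le\delta_0/2$ and $k\ge5\log_2(1/\delta)$, the worst-case size of a smallest $\delta$-proxy is $k^2/\delta^2$ up to logarithmic factors. Up to these factors, a guarantee for all posterior-based measures costs no more than a guarantee for $T$ alone.

## IV. Motivation of the notion of a proxy

We now examine three ways in which Definition 3 might be changed.

### A. Keeping the Markov chain

**Theorem 3.** Let $d=\lfloor k/2\rfloor$. There is a pair $(X,Y)$ with $|\mathcal Y|=2d$ such that every $Z$ with $X-Z-Y$ and $T(Z;Y)\le T(X;Y)+\delta$ has $|\mathcal Z|\ge2^{(1-2\delta)d}$.

*Proof.* We use the rectangle argument familiar from nonnegative rank. Let $X$ be uniform on $\{\pm1\}^d$. Let $Y=(L,X_L)$, where $L$ is uniform on $[d]$ and independent of $X$. Then $Y$ is uniform and $T(X;Y)=\frac12$.

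Let $t_z$ be the size of the support of $\mathbf p_{Y|z}$. Given $Z=z$, the variables $X$ and $Y$ are independent. Every possible value of $X$ therefore agrees with all $t_z$ possible values of $Y$. This fixes $t_z$ coordinates of $X$, so $p_Z(z)\le2^{-t_z}$.

By (1), $T(Z;Y)\ge1-\mathbb E[t_Z]/(2d)$. Consequently,
$$
\log_2|\mathcal Z|\ge H(Z)\ge\mathbb E[t_Z]\ge(1-2\delta)d. \qquad\blacksquare
$$

### B. Allowing the leakage to be underestimated

If the entries of $\mathbf c$ sum to zero and $|c_y|\le p_Y(y)$, there is a mechanism with two equally likely outputs and posteriors $\mathbf p_Y\pm\mathbf c$. For this mechanism,
$$
T(X;U)=\tfrac12\|\mathbf W\mathbf c\|_1. \tag{9}
$$

**Remark 3.** Suppose only that $T(X^n;U)\le e^{o(n)}T(Z^n;U)$, uniformly over all mechanisms acting on i.i.d. records. Apply (9) to $\mathbf c^{\otimes n}$ and take $n$-th roots. This gives $\|\mathbf W\mathbf c\|_1\le\|\mathbf V\mathbf c\|_1$, and hence $T(X;U)\le T(Z;U)$ for every mechanism. So the first inequality in (8) is forced by any multiplicative guarantee that does not deteriorate exponentially with $n$.

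### C. Asking for relative accuracy

Let $f$ be finite and convex on $(0,\infty)$, not affine, with $f(1)=0$. Adding a multiple of $t-1$ to $f$ does not change $I_f$. Call $f$ *comparable to total variation* if, after such an addition,
$$
c_f|t-1|\le f(t)\le C_f|t-1|,\qquad t>0,
$$
for some $c_f,C_f>0$.

**Theorem 4.** Let $(Y,U)$ range over all pmfs with full support.

i) Suppose that $f$ is comparable to total variation. For every $\mathbf W$ and $\delta\in(0,1)$, there is a channel $\mathbf V$ with $O_f(k^3/\delta^2)$ outputs such that
$$
|I_f(Z;U)-I_f(X;U)|\le\delta I_f(X;U)\quad\text{for all }(Y,U).
$$

ii) Suppose that it is not, and let $k\ge4$. There is a channel $\mathbf W$ with at most $k$ inputs such that, if
$$
A^{-1}I_f(X;U)\le I_f(Z;U)\le AI_f(X;U)\quad\text{for all }(Y,U)
$$
with some finite $A$, then $|\mathcal Z|\ge2^{\lfloor k/2\rfloor-1}$.

The proof is in Appendix C.

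**Remark 4.** Part ii) covers mutual information, $\chi^2$-information and Hellinger information. It uses priors close to the boundary of the simplex, and makes no claim about a single fixed prior.

## V. Conclusions

However large the alphabet of the private data is, the designer of a mechanism can work with a proxy on about $|\mathcal Y|^2/\delta^2$ symbols. For posterior-based measures, this retains the exact guarantee of the linkage inequality at every blocklength. The size is optimal up to logarithmic factors in the range of Theorem 2, whereas an actual Markov chain can require exponentially many symbols. Our bounds count symbols. The optimal number of bits, and the exact logarithmic factors, remain open.

## Appendix A: Proof of Proposition 1

We describe one round, applied to a matrix $\mathbf W$ with $M\ge2\Lambda$ rows, and then iterate it.

*Step 1: reserving rows.* A *class* is a triple $(i,j,\ell)$, where $i,j$ are columns, possibly equal, and $\ell$ is an integer with $|\ell|\le\lceil\log_2R\rceil$. Row $x$ belongs to this class if $w_{xi},w_{xj}>0$ and $2^\ell\le w_{xj}/w_{xi}<2^{\ell+1}$. There are at most $\Lambda$ classes.

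Put $\lambda=\lfloor M/(2\Lambda)\rfloor$ and visit the classes in any order. For class $(i,j,\ell)$, reserve the $\lambda$ rows with the largest $w_{xi}$ among its members not yet reserved, or all of them if there are fewer. Let $F$ be the set of rows that are never reserved. Then $|F|\ge M/2$.

Draw independent uniform signs $\varepsilon_x$, $x\in F$, and flip all of them if more than half are positive. Multiply each row $x\in F$ by $1+\varepsilon_x$, and discard zero rows. At most $3M/4$ rows remain, and ratios within rows are unchanged.

If $B_{\mathbf W}(\mathbf a,\mathbf b)=0$, it stays zero. By homogeneity, the largest relative change in $B_{\mathbf W}$ is
$$
\mathcal E=\sup_{\mathbf h\in\mathcal H}\Big|\sum_{x\in F}\varepsilon_xh_x\Big|.
$$
Here $\mathcal H\subset\mathbb R^F$ consists of the zero vector and all vectors
$$
h_x=\min\{\mathbf w_x\cdot\mathbf a,\mathbf w_x\cdot\mathbf b\}\quad\text{with }B_{\mathbf W}(\mathbf a,\mathbf b)=1.
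$$
The global flip does not affect $\mathcal E$. We will show that
$$
\mathbb E[\mathcal E]\le\psi(M)\triangleq C_1\sqrt{\Lambda/M}\,\ln^2M. \tag{10}
$$

*Step 2: the structure of $\mathcal H$.* Fix $\mathbf a,\mathbf b$ with $B_{\mathbf W}(\mathbf a,\mathbf b)=1$, and put
$$
m_{ij}=\max_{x\in F}\min\{w_{xi}a_i,\ w_{xj}b_j\}.
$$
If $m_{ij}>0$, a maximizing row $x$ belongs to some class $(i,j,\ell)$. Since $x$ was not reserved, exactly $\lambda$ rows were reserved for that class. Each such row $x'$ has $w_{x'i}\ge w_{xi}$ and $w_{x'j}\ge w_{xj}/2$, so it contributes at least $m_{ij}/2$ to $B_{\mathbf W}(\mathbf a,\mathbf b)$. Different classes reserve different rows. Therefore,
$$
\sum_{i,j}m_{ij}\le\rho\triangleq\frac2\lambda\le\frac{8\Lambda}M. \tag{11}
$$

Let $r_i=\sum_jm_{ij}$. By (3), $r_i\ge\min\{w_{xi}a_i,\mathbf w_x\cdot\mathbf b\}$ for every $x\in F$. Using (3) again,
$$
h_x\le\sum_i\min\{w_{xi}a_i,\ r_i\}\le\mathbf w_x\cdot\mathbf a. \tag{12}
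$$

Let $\Phi\subset[0,1]^F$ be the set of vectors $(\min\{tw_{xi},1\})_{x\in F}$, over all columns $i$ and all $t\ge0$. It contains zero. By (11), the middle expression in (12), viewed as a vector, belongs to $\rho\,\mathrm{conv}(\Phi)$. The same argument applies with $\mathbf a$ and $\mathbf b$ exchanged. Hence every $\mathbf h\in\mathcal H$ has the form
$$
h_x=\rho\min\{g_x,g'_x\},\qquad\mathbf g,\mathbf g'\in\mathrm{conv}(\Phi). \tag{13}
$$

*Step 3: covering numbers.* Define $d(\mathbf g,\tilde{\mathbf g})=\max_x|\sqrt{g_x}-\sqrt{\tilde g_x}|$. Fix $\tau\in[1/M,1]$ and put $s=\lceil\tau^{-2}\ln(4M)\rceil$.

Given $\mathbf g\in\mathrm{conv}(\Phi)$, let $\hat{\mathbf g}$ be the average of $s$ i.i.d. elements of $\Phi$ with mean $\mathbf g$. The binary relative entropy between $p$ and $q$, in nats, is at least $(\sqrt p-\sqrt q)^2$. The Chernoff–Hoeffding bound thus gives
$$
\Pr\{|\sqrt{\hat g_x}-\sqrt{g_x}|>\tau\}\le2e^{-s\tau^2}\le\frac1{2M}.
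$$
So some average of $s$ elements of $\Phi$ is within $d$-distance $\tau$ of $\mathbf g$.

Round the coordinates of these elements down to multiples of $\tau^2$. This moves their average by at most $\tau$ in the metric $d$. For a fixed column $i$, every coordinate is nondecreasing in $t$, so at most $M\tau^{-2}+1$ rounded vectors occur. Since $k\le M$, the set $\mathrm{conv}(\Phi)$ is covered by
$$
\big(k(M\tau^{-2}+1)\big)^s\le\exp(C\tau^{-2}\ln^2M)
$$
balls of $d$-radius $2\tau$.

By (13), $\mathcal H$ can be divided into $\exp(C\tau^{-2}\ln^2M)$ parts of $d$-diameter at most $4\tau\sqrt\rho$. The entries of each vector in $\mathcal H$ sum to at most one, so
$$
\|\mathbf h-\tilde{\mathbf h}\|_2^2\le d(\mathbf h,\tilde{\mathbf h})^2\sum_x\Big(\sqrt{h_x}+\sqrt{\tilde h_x}\Big)^2\le4d(\mathbf h,\tilde{\mathbf h})^2.
$$
The parts therefore have Euclidean diameter at most $8\tau\sqrt\rho$. Also, $\|\mathbf h\|_2\le\sqrt\rho$ on $\mathcal H$.

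Let $\mathcal N(t)$ be the Euclidean covering number of $\mathcal H$ at radius $t$. Dudley's chaining bound [17], stopped at scale $r$, gives
$$
\mathbb E[\mathcal E]\le C\Big(r\sqrt M+\int_r^\infty\sqrt{\ln\mathcal N(t)}\,dt\Big).
$$
With $r=8\sqrt\rho/M$, the right side is at most
$$
C\sqrt\rho\,\Big(1+\ln M\int_{1/M}^1\frac{d\tau}\tau\Big).
$$
Together with (11), this proves (10).

*Step 4: iteration.* Repeat the round while the number of rows exceeds $M_*=C_2\Lambda\eta^{-2}\ln^4(\Lambda/\eta)$. The row counts $M_1,M_2,\dots$ of the executed rounds satisfy $M_{t+1}\le\frac34M_t$. The function $M^{-1/4}\ln^2M$ is decreasing for $M\ge e^8$. For sufficiently large $C_2$, it follows that
$$
\sum_t\psi(M_t)\le\psi(M_*)\sum_{j\ge0}(3/4)^{j/4}\le15\psi(M_*)\le\frac\eta{200}.
$$
Apply (10) conditionally in each round. By Markov's inequality, $\sum_t\mathcal E_t\le\eta/2$ with probability at least $0.99$. On this event, $\prod_t(1-\mathcal E_t)\ge1-\eta$ and $\prod_t(1+\mathcal E_t)\le1+\eta$.

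There are logarithmically many rounds, and each consists of at most $\Lambda$ sorting operations and a choice of signs. ∎

## Appendix B: Proof of Theorem 2

We first construct a small instance that needs almost $\delta^{-2}$ symbols. We then place almost $k^2$ copies of it in one channel, and show that a symbol of $Z$ can be of real use to at most five copies.

For a pmf $\mu$ on $\{\pm1\}^s$ with $\mu(-\zeta)=\mu(\zeta)$, define
$$
h_\mu(\omega)=1-\frac1{4s}\sum_\zeta\mu(\zeta)|\zeta\cdot\omega|,\qquad\omega\in\{\pm1\}^s.
$$
Let $\mathcal G_K$ be the set of functions $A_0+\sum_{r=1}^K\min\{\alpha_r,A_r\}$, where $\alpha_r\in[0,3]$ and each $A_r$ is affine with values in $[0,3]$ on the cube. Expectations below are under the uniform distribution on the cube.

**Lemma 2.** For all sufficiently small $\delta$, there are $s\le2\log_2(1/\delta)$ and a symmetric $\mu$ such that, if $g\in\mathcal G_K$ and $\mathbb E|h_\mu-g|\le81\delta$, then $K\ge\delta^{-2}\ln^{-11}(1/\delta)$.

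The use of the spectrum of the kernel $|\zeta\cdot\omega|$ in the proof follows Li, Wang and Woodruff [11].

*Proof.* Let $s=4t+2$ be the largest integer of this form with $2^{-s/2}/(2s^4)>164\delta$. For small $\delta$, we have $6\le s\le2\log_2(1/\delta)$. By maximality, $2^s\ge c\delta^{-2}s^{-8}$. Hence
$$
D\triangleq\binom s{2t+2}\ge c\,\delta^{-2}\ln^{-17/2}(1/\delta).
$$

For signs $\xi=(\xi_S)$ indexed by the subsets of $[s]$ of size $2t+2$, put
$$
\varphi_\xi(\zeta)=\frac1{s\sqrt D}\sum_S\xi_S\prod_{l\in S}\zeta_l.
$$
By Hoeffding's inequality, the fraction of $\xi$ with $\|\varphi_\xi\|_\infty>1$ is at most $2^{s+1}e^{-s^2/2}\le\frac12$. For every other $\xi$, the function $\mu_\xi=2^{-s}(1+\varphi_\xi)$ is a symmetric pmf.

A Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all sign vectors. We can therefore select at least $e^{D/8}/2$ admissible vectors at pairwise distance greater than $D/4$. Any two of them satisfy
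$$
\mathbb E|\varphi_\xi-\varphi_{\xi'}|\ge\tfrac12\mathbb E(\varphi_\xi-\varphi_{\xi'})^2\ge\frac1{2s^2}.
$$

Let $\gamma=\mathbb E\big[|\sum_l\zeta_l|\prod_{l\in S}\zeta_l\big]$ for $|S|=2t+2$. Averaging over two coordinates in $S$ replaces the absolute value and those two factors by the indicator that the other $4t$ coordinates sum to zero. Thus $2^{4t}\gamma$ is the coefficient of $y^{2t}$ in $(1-y)^{2t}(1+y)^{2t}$, and
$$
|\gamma|=2^{-4t}\binom{2t}t\ge\frac{4\cdot2^{-s/2}}s.
$$
The function $h_{\mu_\xi}$ equals a constant independent of $\xi$, minus $\gamma\varphi_\xi/(4s)$. The selected functions are consequently at pairwise $L^1$-distance at least $2^{-s/2}/(2s^4)>164\delta$.

Put $K_0=\lfloor\delta^{-2}\ln^{-11}(1/\delta)\rfloor$. A member of $\mathcal G_{K_0}$ is described by at most $P=(K_0+1)(s+2)$ parameters in $[-3,3]$. Rounding them toward zero to multiples of $\delta/P$ changes the function by at most $\delta$, and leaves at most $(7P/\delta)^P$ possibilities.

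The logarithm of this number is $O(\delta^{-2}\ln^{-9}(1/\delta))$, which is less than $D/8-\ln2$ for small $\delta$. Each rounded function is within $82\delta$ of at most one selected function. Hence some selected function is farther than $81\delta$ from $\mathcal G_{K_0}$. Since the classes $\mathcal G_K$ are nested, the lemma follows. ∎

*The channel.* Take $s$ and $\mu$ from Lemma 2, and let $m=\lfloor k/(2s+1)\rfloor$. The assumption on $k$ gives $m\ge1$, and hence $m\ge ck/\ln(1/\delta)$.

The alphabet $\mathcal Y$ consists of the letters $i\in[m]$, each with probability $1/(2m)$, and the letters $(j,l,\sigma)\in[m]\times[s]\times\{\pm1\}$, each with probability $1/(4ms)$. The private data takes values $(i,j,\zeta)\in[m]^2\times\{\pm1\}^s$, with
$$
W(i,j,\zeta\mid i)=\frac{\mu(\zeta)}m,\qquad W(i,j,\zeta\mid j,l,\zeta_l)=\frac{2\mu(\zeta)}m.
$$
All other entries are zero. The columns sum to one because $\mu$ is symmetric. We call each pair $(i,j)$ a *cell*.

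For $\omega\in\{\pm1\}^s$, let $\mathbf b_j(\omega)$ be the pmf that gives mass $(1+\sigma\omega_l/2)/(2s)$ to the letter $(j,l,\sigma)$. Put $\mathbf a=\sum_{i\in[m]}\mathbf e_i$ and $\mathbf b(\omega)=\sum_j\mathbf b_j(\omega)$. Row $(i,j,\zeta)$ has inner product $\mu(\zeta)(1+\zeta\cdot\omega/(2s))/m$ with $\mathbf b_j(\omega)$. Therefore,
$$
B_{\mathbf W}(\mathbf e_i,\mathbf b_j(\omega))=\frac{h_\mu(\omega)}m,\qquad B_{\mathbf W}(\mathbf a,\mathbf b(\omega))=m\,h_\mu(\omega).
$$

Suppose that $\mathbf V$ satisfies (8). Apply (9) and (2), first to a small multiple of $\mathbf e_i-\mathbf b_j(\omega)$ and then to $(\mathbf a-\mathbf b(\omega))/(3m)$. Both vectors sum to zero and are bounded entrywise in absolute value by $\mathbf p_Y$. We obtain
$$
B_{\mathbf V}(\mathbf e_i,\mathbf b_j(\omega))\le\frac{h_\mu(\omega)}m,\qquad B_{\mathbf V}(\mathbf a,\mathbf b(\omega))\ge m\,h_\mu(\omega)-3m\delta. \tag{14}
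$$

For a row $z$ of $\mathbf V$, write
$$
\alpha_{zi}=\mathbf v_z\cdot\mathbf e_i,\qquad\beta_{zj}(\omega)=\mathbf v_z\cdot\mathbf b_j(\omega),\qquad o_{zij}(\omega)=\min\{\alpha_{zi},\beta_{zj}(\omega)\}.
$$
Define the following functions of $\omega$:
$$
\Delta_{ij}=\frac{h_\mu}m-\sum_zo_{zij},\qquad L_z=\sum_{i,j}o_{zij}-\min\Big\{\sum_i\alpha_{zi},\sum_j\beta_{zj}\Big\}.
$$
They are nonnegative by (14) and (3), respectively. The second part of (14) becomes
$$
\sum_{i,j}\Delta_{ij}(\omega)+\sum_zL_z(\omega)\le3m\delta,\qquad\forall\omega. \tag{15}
$$

*Each symbol serves at most five cells.* The function $\beta_{zj}$ is affine and takes values in $[\bar\beta_{zj}/2,\,3\bar\beta_{zj}/2]$, where $\bar\beta_{zj}$ is its mean. Call the cell $(i,j)$ *critical* for $z$ if $\bar\beta_{zj}/2<\alpha_{zi}<3\bar\beta_{zj}/2$. In a noncritical cell, $o_{zij}$ is affine. In a critical cell, $\alpha_{zi}$ and $\beta_{zj}(\omega)$ are within a factor of $3$ of each other.

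We claim that at most five critical cells can be assigned to $z$ so that its unassigned critical cells satisfy
$$
\sum o_{zij}(\omega)\le9L_z(\omega),\qquad\forall\omega. \tag{16}
$$

To prove this, evaluate all functions at a minimizer $\omega_0$ of $L_z$. Let $H$ be the largest of the $2m$ numbers $\alpha_{zi}$ and $\beta_{zj}$, and fix an index attaining it. Let $S_{\rm in}$ be the sum of $o_{zij}$ over the $m$ cells containing that index, and let $S_{\rm out}$ be the sum over the other cells.

The sum $S_{\rm in}$ equals either $\sum_i\alpha_{zi}$ or $\sum_j\beta_{zj}$, so $S_{\rm out}\le L_z$. By (3), the minimum of these two totals is at most $H+S_{\rm out}$, so $S_{\rm in}\le L_z+H$.

If at most five critical cells contain the chosen index, assign them to $z$. Otherwise, assign none. In the latter case, each of at least six cells contributes at least $H/3$ to $S_{\rm in}$. Then $2H\le S_{\rm in}\le L_z+H$, which gives $S_{\rm in}\le2L_z$.

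In both cases, the unassigned critical cells contribute at most $3L_z(\omega_0)$ at $\omega_0$. Since $o_{zij}(\omega)\le3o_{zij}(\omega_0)$ and $L_z(\omega_0)\le L_z(\omega)$, this proves (16).

*Counting.* Let $E_{ij}$ be the sum of $\Delta_{ij}$ and all terms $o_{zij}$ for which $(i,j)$ is critical but not assigned to $z$. By (15) and (16), $\sum_{i,j}E_{ij}\le27m\delta$ pointwise.

Averaged over the $m^2$ cells, $m\,\mathbb E[E_{ij}]$ is at most $27\delta$, and the number of symbols to which a cell is assigned is at most $5|\mathcal Z|/m^2$. By Markov's inequality, some cell has $m\,\mathbb E[E_{ij}]\le81\delta$ and is assigned to only $K\le15|\mathcal Z|/m^2$ symbols.

For this cell, $h_\mu-mE_{ij}$ is the sum of a nonnegative affine function and $K$ terms $\min\{m\alpha_{zi},m\beta_{zj}\}$. Every summand is at most $h_\mu\le1$. By criticality, both arguments of each minimum are at most $3$. Hence $h_\mu-mE_{ij}\in\mathcal G_K$, and Lemma 2 gives
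$$
|\mathcal Z|\ge\frac{m^2K}{15}\ge\frac{c\,k^2}{\delta^2\ln^{13}(1/\delta)}. \qquad\blacksquare
$$

## Appendix C: Proof of Theorem 4

*Part i).* We use sensitivity sampling [18]. Discard the zero rows of $\mathbf W$. Take an Auerbach basis of its column space in the $L^1$-norm, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $s_x$ be the sum of the absolute values of the basis vectors at $x$. Then
$$
|\mathbf w_x\cdot\mathbf c|\le s_x\|\mathbf W\mathbf c\|_1,\qquad r\triangleq\sum_xs_x\le k.
$$

Form $\mathbf W'$ from $N$ independent samples, choosing row $x$ with probability $s_x/r$ and multiplying it by $r/(Ns_x)$. The functions $x\mapsto(\mathbf w_x\cdot\mathbf c)_+/s_x$ form a VC-subgraph class of index $O(k)$. For the members bounded by one, the expected uniform deviation of the empirical mean is $O(\sqrt{k/N})$ [17]. Thus, for some sample and $\eta=Ck^{3/2}/\sqrt N$,
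$$
\big|\,\|(\mathbf W'\mathbf c)_+\|_1-\|(\mathbf W\mathbf c)_+\|_1\big|\le\eta a\quad\text{whenever }(\mathbf w_x\cdot\mathbf c)_+\le as_x\ \ \forall x. \tag{17}
$$

Normalize $f$ as in the definition of comparability. By convexity,
$$
f(t)=\int_{[1,\infty)}(t-\gamma)_+\,d\nu(\gamma)+\int_{(0,1]}(\gamma-t)_+\,d\nu'(\gamma)
$$
for nonnegative measures with $\int d\nu\le C_f$ and $\int\gamma\,d\nu'\le C_f$.

For $P,Q\ge0$, we have $(P-\gamma Q)_+\le|P-Q|$ when $\gamma\ge1$, and $(\gamma Q-P)_+\le\gamma|P-Q|$ when $\gamma\le1$. Let $\mathbf q,\mathbf p$ be a posterior and the prior of $Y$. Integrating (17) shows that replacing $\mathbf W$ by $\mathbf W'$ changes
$$
\sum_x(\mathbf w_x\cdot\mathbf p)\,f\!\left(\frac{\mathbf w_x\cdot\mathbf q}{\mathbf w_x\cdot\mathbf p}\right) \tag{18}
$$
by at most $2C_f\eta\|\mathbf W(\mathbf q-\mathbf p)\|_1$.

It remains to make $\mathbf W'$ a channel. Write the sum of its rows as $\mathbf 1+\mathbf d$. Applying (17) to $\pm\mathbf c$ gives $|\mathbf d\cdot\mathbf c|\le2\eta\|\mathbf W\mathbf c\|_1$, and in particular $|d_y|\le2\eta$. Append the nonnegative row $2\eta\mathbf 1-\mathbf d$. Its contribution to (18) is at most
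$$
C_f|\mathbf d\cdot(\mathbf q-\mathbf p)|\le2C_f\eta\|\mathbf W(\mathbf q-\mathbf p)\|_1.
$$
Divide all rows by $1+2\eta$ to obtain a channel $\mathbf V$.

Since (18) is at least $c_f\|\mathbf W(\mathbf q-\mathbf p)\|_1$, the relative error is $O_f(\eta)$. Choosing a suitable $N=O_f(k^3/\delta^2)$ and averaging over $u$ proves the claim.

*Part ii).* Normalize $f$ so that $f\ge0$. Let $\kappa$ be the larger absolute value of its two one-sided derivatives at $1$.

Put $d=\lfloor k/2\rfloor$ and $\mathcal Y=[d]\times\{\pm1\}$. Call a string in $\{\pm1\}^d$ *even* if the product of its entries is $1$. On input $(l,\sigma)$, let $\mathbf W$ output a uniformly random even string $x$ with $x_l=\sigma$.

Fix a string $\zeta$. Let $\mathbf q$ be uniform on the letters $(l,\zeta_l)$, and let $\bar{\mathbf q}$ be uniform on the other letters. For any channel $\mathbf V$, put
$$
m_{\mathbf V}(\zeta)=\sum_{z:\ \mathbf v_z\cdot\bar{\mathbf q}=0}\mathbf v_z\cdot\mathbf q.
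$$
Note that $m_{\mathbf W}(\zeta)>0$ exactly when $\zeta$ is even.

Choose $0<t_2<1<t_1$, and let $\pi t_1+(1-\pi)t_2=1$. Let $U\in\{1,2\}$ have $p_U(1)=\pi$, with posteriors $(1-\epsilon t_u)\bar{\mathbf q}+\epsilon t_u\mathbf q$ for small $\epsilon>0$.

Every nonzero row counted in $m_{\mathbf V}(\zeta)$ has posterior-to-prior ratio exactly $t_u$. For every other nonzero row, the ratio tends to one as $\epsilon\to0$. The contribution of such a row to the $u$-th divergence is at most $(\kappa+o(1))\epsilon|t_u-1|\,|\mathbf v_z\cdot(\mathbf q-\bar{\mathbf q})|$. Therefore,
$$
\frac{I_f(Z;U)}{\epsilon\pi(t_1-1)}=m_{\mathbf V}(\zeta)\left(\frac{f(t_1)}{t_1-1}+\frac{f(t_2)}{1-t_2}\right)+r_\epsilon,\qquad0\le r_\epsilon\le4\kappa+o(1).
$$
The same formula holds for $\mathbf W$.

Suppose that the two leakages are within a factor $A$ of each other, and that exactly one of $m_{\mathbf V}(\zeta)$ and $m_{\mathbf W}(\zeta)$ is positive. Call its value $m$. Letting $\epsilon\to0$ and varying $t_1,t_2$ gives
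$$
f(t)\le\frac{4A\kappa}m|t-1|,\qquad\forall t>0.
$$
As $f$ is not identically zero, $\kappa>0$, so $f$ has a corner at $1$. Subtracting a line through $(1,0)$ with slope strictly between the two one-sided derivatives shows that $f$ is comparable to total variation. This is a contradiction.

Hence $m_{\mathbf V}(\zeta)>0$ exactly when $\zeta$ is even. For each even $\zeta$, some nonzero row of $\mathbf V$ is therefore supported on the letters $(l,\zeta_l)$. If this row omitted a coordinate $l$, flipping $\zeta_l$ would give an odd string with positive $m_{\mathbf V}$. So its support determines $\zeta$, and $\mathbf V$ has at least $2^{d-1}$ rows. ∎
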